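# Ranking Explainers by Astuteness without Knowing the Prediction Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainer astuteness measures how reliably nearby inputs receive nearby explanations, and it has been proposed as a metric for choosing between explainers. A measured ranking, however, belongs to the predictor on which it was measured. We ask when one explainer is at least as astute as another for *every* predictor, in the sense that its astuteness reaches 1 no later. We prove that SHAP is never less astute than the "remove individual" explainer, and that this fact characterizes SHAP. For every $\ell_p$ distance with $1<p<\infty$, it is the only efficient removal-based explainer with this property that is correct on affine predictors. No linearity, symmetry or null-feature axiom is assumed. For a broad class of linear explainers, we show that one dominates another exactly when it is an average of the other over masked inputs. For symmetric ones we find the exact worst-case Euclidean ratio in every dimension. At confidence levels below 1 on a fixed data distribution, these rankings can all be reversed.

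## 1 INTRODUCTION

Someone who must explain a black-box model has many explainers to choose from, and robustness is one ground for the choice. Consider a lender who wants nearly identical applicants to be given nearly identical reasons for a decision. The lender tests several explainers on its current model and adopts the most stable. A month later the model is retrained. Is any part of the comparison still valid?

Khan et al. (2024) formalize this kind of stability as *explainer astuteness*. They bound it for SHAP, RISE and remove individual explainers through the Lipschitzness of the predictor, and they compare the three empirically. Separate upper bounds cannot tell us which explainer is better on a given model. Indeed, their bounds tie SHAP with remove individual explainers and favor RISE, which comes last in their experiments.

We compare two explainers directly, on the same arbitrary predictor. Among these three explainers exactly one comparison holds for all predictors, and it is strong enough to determine the Shapley value.

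**Contributions:**

- We define the *astuteness ratio* of two explainers and the predictor-independent order it induces.
- We prove that SHAP is never less astute than the remove individual explainer. It is the only such explainer, linear or not, that is efficient and correct on affine predictors (Theorem 1). The range $1<p<\infty$ is optimal.
- We characterize the order for linear explainers (Theorem 2). We also compute the ratios among four standard explainers, exactly or up to absolute constants (Theorems 3 and 4, Table 1).
- We show that the order does not extend to confidence levels below 1 on a fixed distribution (Theorem 5).

## 2 RELATED WORKS

**Explainers.** We study removal-based explainers (Covert et al., 2021), which summarize the predictions on masked copies of an input. They include SHAP (Lundberg and Lee, 2017), RISE (Petsiuk et al., 2018), the Banzhaf value, and the remove individual, or leave-one-out, explainer. As in Khan et al. (2024), removed features are set to zero.

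**Explainer Robustness.** Alvarez-Melis and Jaakkola (2018) measure robustness by local Lipschitz constants of the explanation. For an $L$-Lipschitz predictor on $\mathbb R^d$, Khan et al. (2024) obtain the constant $2d^{1/p}L$ for SHAP and leave-one-out, and $d^{1/p}L$ for RISE. Lin et al. (2023) treat other removal rules, and their input bounds also coincide for Shapley, Banzhaf and leave-one-out attributions.

The closest earlier comparisons concern the matrix that maps masked predictions to attributions. Lin et al. (2023) show that its spectral norm is minimized by the Shapley value among random-order values, and by the Banzhaf value among semivalues. Wang and Jia (2023) prove a related optimality of the Banzhaf value. These results evaluate each explainer at its own worst perturbation and assume linearity. We hold the predictor fixed, and the conclusions differ: the Banzhaf explanation of a model can be less stable than its SHAP explanation by a factor of order $\sqrt d$.

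**Axioms and Comparison Theorems.** Classical characterizations of the Shapley value use additivity and symmetry (Shapley, 1953), monotonicity and symmetry (Young, 1985), or a potential (Hart and Mas-Colell, 1989). Casajus and Huettner (2018) derive it from leave-one-out through an algebraic decomposition. To our knowledge, a characterization by a model-by-model robustness inequality is new.

We borrow several ideas. The induction in Theorem 1 is patterned on Young's, and our change of predictor is a form of the Hart–Mas-Colell potential. Theorem 2 is modeled on Blackwell's (1953) comparison of experiments, and Theorem 3 on the comparison of Hausdorff means (Hardy, 1949). Lemma 1 uses fractional partitions much as Madiman and Barron (2007) do. Lemma 2 uses the level-set formula of the Lovász (1983) extension.

## 3 AN ORDER ON EXPLAINER ASTUTENESS

Let $d\ge2$. For $T\subseteq[d]$, let $\mathbf 1_T$ be its indicator vector, and write $\mathbf 1=\mathbf 1_{[d]}$ and $x_T=x\odot\mathbf 1_T$. A *predictor* is a continuous function $f:\mathbb R^d\to\mathbb R$. Its *interaction terms* are
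$$f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T),\qquad\text{so that}\qquad f(x_T)=\sum_{S\subseteq T}f_S(x).$$
Note that $f_S(x_T)$ equals $f_S(x)$ if $S\subseteq T$, and is zero otherwise. The array $m=(f_S(x))_{S\subseteq[d]}$ carries the same information as the masked predictions.

**Definition 1** (*Explainers*). A removal-based explainer $E$ is given by an arbitrary map $F:\mathbb R^{2^d}\to\mathbb R^d$, its *summary*, through $Ef(x)=F((f_S(x))_S)$. We call $E$

- *efficient* if the attributions always sum to $f(x)-f(0)$;
- *exact* if $Ef(x)=(\theta_ix_i)_i$ for every affine $f=\theta_0+\sum_i\theta_ix_i$. Equivalently, $F(m)=(m_{\{i\}})_i$ whenever $m_S=0$ for all $|S|\ge2$;
- *linear* if $Ef=\sum_Sf_S\,a_S$ for fixed vectors $a_S\in\mathbb R^d$;
- *equal-share* if $Ef=\sum_{S\neq\emptyset}c_Sf_S\mathbf 1_S$ with all $c_{\{i\}}=1$, and *nondegenerate* if moreover all $c_S\ne0$.

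The remove individual explainer is $(\mathrm{LOO}f)_i(x)=f(x)-f(x_{[d]\setminus i})$. It is equal-share with $c_S=1$. SHAP is equal-share with $c_S=1/|S|$, and the Banzhaf explainer BAN with $c_S=2^{1-|S|}$. RISE averages $f(x_T)$ uniformly over $T\ni i$. It is linear but not exact.

**Definition 2** (*Explainer astuteness*; Khan et al., 2024). For $r>0$ and independent $x,x'\sim\mathcal D$,
$$A_{r,\lambda}(Ef,\mathcal D)=\mathbb P\big[\,\|Ef(x)-Ef(x')\|_p\le\lambda\|x-x'\|_p\ \big|\ \|x-x'\|_p\le r\,\big].$$

Let $\Lambda(g)$ denote the Lipschitz constant of $g$, with the $\ell_p$ norm on both sides. Then $\Lambda(Ef)$ is the least $\lambda$ such that $A_{r,\lambda}(Ef,\mathcal D)=1$ for every $\mathcal D$. Indeed, subdividing the segment between a violating pair gives a violating pair at distance less than $r$, on which $\mathcal D$ can put mass.

If $Ef$ is continuous, as it is for linear $E$, the violating pairs form an open set. So on any one distribution of full support, $\Lambda(Ef)$ is the point at which the astuteness curve reaches 1.

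**Definition 3** (*Astuteness ratio*). Let $K_p(E\mid E')$ be the least $K\in[0,\infty]$ such that $\Lambda(Ef)\le K\Lambda(E'f)$ for every predictor with $\Lambda(E'f)<\infty$. If it is at most 1, we say that $E$ is *never less astute* than $E'$ and write $E\preceq E'$.

**Definition 4** (*Garbling*). A *fractional partition* is a family $w_T\ge0$, indexed by nonempty sets, with $\sum_{T\ni i}w_T=1$ for each $i$. We call $E$ a *garbling* of $E'$ if, for some fractional partition,
$$Ef(x)=\sum_Tw_T\,E'f(x_T)\qquad\text{for all }f,x.\tag{1}$$

The usual formulas for SHAP and BAN say that they are garblings of LOO, with $w_T=(|T|-1)!\,(d-|T|)!/d!$ and $w_T=2^{1-d}$ respectively.

## 4 THEORETICAL COMPARISONS OF ASTUTENESS

### 4.1 SHAP and the "Remove Individual" Explainer

**Lemma 1.** *Let $1\le p\le\infty$. If $E$ is a garbling of an equal-share explainer $E'$, then $E\preceq E'$.*

*Proof.* Let $\Delta_T=E'f(x_T)-E'f(x'_T)$, which is supported on $T$. Coordinate $i$ of $Ef(x)-Ef(x')$ is the convex combination $\sum_{T\ni i}w_T\Delta_{T,i}$. This settles $p=\infty$. For $p<\infty$, Jensen's inequality in each coordinate gives
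$$\|Ef(x)-Ef(x')\|_p^p\le\sum_Tw_T\|\Delta_T\|_p^p.\tag{2}$$
The right side is at most $\Lambda(E'f)^p\sum_Tw_T\|x_T-x'_T\|_p^p=\Lambda(E'f)^p\|x-x'\|_p^p$. ∎

For converses we need predictors with prescribed local behavior whose explanations are controlled on all of $\mathbb R^d$. A *probe* is a family $v=(v_S)_S$ of vectors in $\mathbb R^d$, with $v_S$ supported on $S$. For $\delta\in\mathbb R^d$, let $v\delta$ be the array $(\langle v_S,\delta\rangle)_S$. Matrix norms are $\ell_p\to\ell_p$ operator norms. The next lemma is proved in Appendix A.1.

**Lemma 2.** *Let $E'$ be linear with vectors $a'_S$, let $E$ have summary $F$, and suppose $K=K_p(E\mid E')<\infty$. For a probe $v$, put $J_T=\sum_{S\subseteq T}a'_Sv_S^\top$. Then for all $m$ and $\delta$,*
$$\|F(m+v\delta)-F(m)\|_p\le K\,\max_T\|J_T\|\,\|\delta\|_p.$$
*In particular, if $E$ is linear with vectors $a_S$, then $\|\sum_Sa_Sv_S^\top\|\le K\max_T\|J_T\|$.*

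We identify $h\in\mathbb R^d$ with the array that has $h_i$ at $\{i\}$ and zeros elsewhere. Let $\iota_S$ be the array with a single 1, at $S$. The following lemma says that robustness forces an interaction to be shared equally among its features.

**Lemma 3.** *Let $1<p<\infty$, and let $E\preceq\mathrm{LOO}$ have summary $F$. Suppose that $m$ satisfies $F(m+h)=F(m)+h$ for all $h\in\mathbb R^d$. Then for $|S|\ge2$ and $\mu\in\mathbb R$, the vector $y=F(m+\mu\iota_S)-F(m)$ is a multiple of $\mathbf 1_S$.*

*Proof.* It suffices to prove $\langle\omega,y\rangle=0$ for $\omega=e_k$ with $k\notin S$, and for $\omega=e_i-e_j$ with distinct $i,j\in S$. For each such $\omega$ we will give a probe, and vectors $z,h$ orthogonal to $\omega$, such that
$$\max_T\|J_T\|\le1,\qquad v(t\omega+z)=t\omega+h+\mu\iota_S\quad\text{for all }t\in\mathbb R.\tag{3}$$
Here $J_T=\sum_{U\subseteq T}\mathbf 1_Uv_U^\top$. Given (3), Lemma 2 applied at the array $m-t\omega-h$ yields
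$$\|t\omega+h+y\|_p\le\|t\omega+z\|_p.$$
Since $p>1$, any fixed vector $q$ satisfies
$$\|t\omega+q\|_p^p=|t|^p\|\omega\|_p^p+p\,\mathrm{sgn}(t)|t|^{p-1}\langle\omega,q\rangle+o(|t|^{p-1}).$$
Letting $t\to+\infty$ and $t\to-\infty$ gives $\langle\omega,h+y\rangle=\langle\omega,z\rangle$, hence $\langle\omega,y\rangle=0$.

It remains to construct the probes. Put $s=|S|$. Unlisted vectors of a probe are zero, and in each case the identity in (3) follows by substitution.

*Case 1: $\omega=e_k$.* Pick $i\in S$ and take
$$v_{\{k\}}=e_k,\qquad v_S=e_i/s,\qquad z=s\mu e_i,\qquad h=0.$$
Then $\|J_T\delta\|_p^p\le|\delta_k|^p+s^{1-p}|\delta_i|^p\le\|\delta\|_p^p$.

In the other two cases $\omega=e_i-e_j$, and we write $\delta_i=\xi+\zeta$ and $\delta_j=\xi-\zeta$.

*Case 2: $s=2$ or $p\ge2$.* Take
$$v_{\{i\}}=e_i,\qquad v_{\{j\}}=e_j,\qquad v_S=-\frac{e_i+e_j}{2s},\qquad z=h=-s\mu(e_i+e_j).$$
If $S\not\subseteq T$, then $J_T$ is a coordinate projection. Otherwise, with $g(\xi)=|\xi+\zeta|^p+|\xi-\zeta|^p$,
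$$\|J_T\delta\|_p^p=g\big((1-1/s)\xi\big)+(s-2)|\xi/s|^p.$$
We need this to be at most $g(\xi)$. For $s=2$ it is, because $g$ is even and convex.

For $p\ge2$ and $\xi\ge0$ we have $g'(\xi)\ge2p\xi^{p-1}$. This follows from convexity of $t^{p-1}$ when $|\zeta|\le\xi$, and from its superadditivity when $|\zeta|>\xi$. Therefore
$$g(\xi)-g\big((1-1/s)\xi\big)\ge2\big(1-(1-1/s)^p\big)|\xi|^p\ge\tfrac2s|\xi|^p\ge(s-2)|\xi/s|^p.$$

*Case 3: $s\ge3$ and $p<2$.* Pick $k\in S\setminus\{i,j\}$ and take
$$v_{\{i\}}=e_i,\quad v_{\{j\}}=e_j,\quad v_{\{i,j\}}=-\frac{e_i+e_j}2,\quad v_S=\frac{e_k}s,\quad z=s\mu e_k,\quad h=0.$$
If $\{i,j\}\not\subseteq T$, then $J_T$ is a coordinate projection. Otherwise $J_T\delta=\zeta\omega+\gamma\mathbf 1_S$ with $\gamma\in\{0,\delta_k/s\}$. Since $p<2$,
$$|\zeta+\gamma|^p+|\zeta-\gamma|^p\le2(\zeta^2+\gamma^2)^{p/2}\le2|\zeta|^p+2|\gamma|^p.$$
Hence $\|J_T\delta\|_p^p\le2|\zeta|^p+s|\gamma|^p\le|\delta_i|^p+|\delta_j|^p+|\delta_k|^p$. ∎

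**Theorem 1.** (Astuteness characterizes SHAP) *Let $1<p<\infty$. A removal-based explainer is efficient, exact and never less astute than LOO if and only if it is SHAP.*

*Proof.* SHAP is efficient and exact, and $\mathrm{SHAP}\preceq\mathrm{LOO}$ by Lemma 1.

Conversely, let $F$ be the summary of an explainer with the three properties. We prove
$$F(m)=\sum_{S\ne\emptyset}\frac{m_S}{|S|}\mathbf 1_S$$
by induction on the number of sets with $|S|\ge2$ and $m_S\ne0$. If there are none, this is exactness.

Otherwise write the array as $m+\mu\iota_S$, with $|S|\ge2$, $\mu\neq0$ and $m_S=0$. The induction hypothesis applies to every $m+h$, so $F(m+h)=F(m)+h$. By Lemma 3, $F(m+\mu\iota_S)=F(m)+t\mathbf 1_S$ for some $t$. Efficiency gives $t=\mu/|S|$. ∎

Each of the three properties is needed:

- LOO lacks only efficiency.
- The equal split $(f(x)-f(0))\mathbf 1/d$ lacks only exactness, since it is SHAP followed by an averaging of coordinates.
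- The sequential explainer $f(x_{[i]})-f(x_{[i-1]})$, $i\in[d]$, is efficient and exact, and is not SHAP.

The restriction on $p$ is needed as well (proof in Appendix A.2).

**Proposition 1.** *Uniqueness in Theorem 1 fails for $p=\infty$, and for $p=1$ when $d\ge3$.*

### 4.2 Linear Explainers

Let $E'$ be a nondegenerate equal-share explainer with coefficients $b_S$. We use two observations.

First, the *change of predictor* $f\mapsto u=f_\emptyset+\sum_{S\neq\emptyset}b_Sf_S$ is a bijection, and $E'f=\mathrm{LOO}\,u$. A linear explainer of $f$ with vectors $a_S$ becomes a linear explainer of $u$ with vectors $a_S/b_S$, where $b_\emptyset=1$. Ratios, exactness and relation (1) are preserved, so in proofs we may assume $E'=\mathrm{LOO}$.

Second, if $E$ is equal-share with coefficients $c_S$, then (1) is equivalent to $c_S/b_S=\sum_{T\supseteq S}w_T$. It therefore holds for a unique family of *signed weights*,
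$$w_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,c_S/b_S,\tag{4}$$
and these satisfy $\sum_{T\ni i}w_T=1$.

**Theorem 2.** (Domination is garbling) *Let $1<p<\infty$, let $E'$ be nondegenerate equal-share, and let $E$ be linear and exact. Then $E\preceq E'$ if and only if $E$ is a garbling of $E'$.*

*Proof.* Sufficiency is Lemma 1. For necessity, assume $E'=\mathrm{LOO}$. Lemma 3 at $m=0$ shows that $E$ is equal-share, so it remains to show that the weights (4) are nonnegative.

Fix $i\in U\subseteq[d]$ and $0<\varepsilon<1$. By Möbius inversion there are numbers $\gamma_S$, for $S\ni i$, such that
$$\sum_{i\in S\subseteq T}\gamma_S=1-\varepsilon\,1[T=U]\qquad\text{for all }T\ni i.$$
Take the probe with $v_S=\gamma_Se_i$ for $S\ni i$, and $v_S=0$ otherwise. Only column $i$ of $J_T$ can be nonzero, and its $i$th entry lies in $[0,1]$. For $j\in T\setminus i$, its $j$th entry is the difference of the displayed sums at $T$ and $T\setminus j$, so has size at most $\varepsilon$. Thus
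$$\|J_T\|\le(1+d\varepsilon^p)^{1/p}=1+o(\varepsilon).$$
On the other hand, the $(i,i)$ entry of $\sum_Sc_S\mathbf 1_Sv_S^\top=\sum_Tw_TJ_T$ is $1-\varepsilon w_U$. Lemma 2 gives $1-\varepsilon w_U\le1+o(\varepsilon)$, so $w_U\ge0$. ∎

For symmetric explainers, the negative weights measure exactly how far domination fails.

**Theorem 3.** (Exact ratios) *Let $E,E'$ be equal-share with coefficients depending only on $|S|$, and let $E'$ be nondegenerate. Put $\kappa_k=\binom{d-1}{k-1}w_T$ for $|T|=k$, with $w$ as in (4). Then*
$$K_2(E\mid E')=\sum_{k=1}^d|\kappa_k|.$$
*The same sum is an upper bound on $K_p(E\mid E')$ for every $p$.*

*Proof.* Giving weight $\binom{d-1}{k-1}^{-1}$ to each $k$-set defines a garbling $G_k$ of $E'$, and $E=\sum_k\kappa_kG_k$. Lemma 1 gives the upper bound.

For the lower bound, assume $E'=\mathrm{LOO}$. Given $\beta_1,\dots,\beta_d\in[-1,1]$, let $\bar\beta_k=(\beta_1+\dots+\beta_k)/k$ and $\bar\beta_0=0$. Möbius inversion defines a probe by
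$$\sum_{S\subseteq T}v_S=\bar\beta_{|T|}\mathbf 1_T.\tag{5}$$
For $|T|=k$ and $i\in T$, row $i$ of $J_T$ is $\bar\beta_k\mathbf 1_T^\top-\bar\beta_{k-1}\mathbf 1_{T\setminus i}^\top$. Hence
$$J_T=(\bar\beta_k-\bar\beta_{k-1})\mathbf 1_T\mathbf 1_T^\top+\bar\beta_{k-1}\,\mathrm{diag}(\mathbf 1_T).$$
This symmetric matrix has eigenvalue $k\bar\beta_k-(k-1)\bar\beta_{k-1}=\beta_k$ on $\mathbf 1_T$. Its other eigenvalues are $\bar\beta_{k-1}$ or 0, so $\|J_T\|\le1$. Moreover,
$$\Big(\sum_Tw_TJ_T\Big)\mathbf 1=\sum_Tw_T\beta_{|T|}\mathbf 1_T=\Big(\sum_k\kappa_k\beta_k\Big)\mathbf 1.\tag{6}$$
Take $\beta_k=\mathrm{sgn}\,\kappa_k$ and apply Lemma 2. ∎

**Corollary 1.** *The ratios among LOO, SHAP and BAN are those in Table 1.*

*Proof.* Garblings have $\sum_k|\kappa_k|=1$. Let $B_k(t)=\binom{d-1}{k-1}t^{k-1}(1-t)^{d-k}$. If $c_S/b_S=t^{|S|-1}$, then (4) gives $\kappa_k=B_k(t)$. Since (4) is linear, we may also differentiate or integrate in $t$.

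- *LOO against BAN.* Here $t=2$, and $\sum_k|B_k(2)|=3^{d-1}$.
- *LOO against SHAP.* Here $c_S/b_S=|S|$, so $\kappa_k=(tB_k)'(1)$. The nonzero values are $\kappa_d=d$ and $\kappa_{d-1}=-(d-1)$.
- *BAN against SHAP.* Here $\kappa_k=(tB_k)'(\tfrac12)=\binom{d-1}{k-1}2^{1-d}(2k-d)$. With independent uniform signs $\epsilon_i$, we get $\sum_k|\kappa_k|=\mathbb E|1+\epsilon_2+\dots+\epsilon_d|=\mathbb E|\sum_i\epsilon_i|$.
- *SHAP against BAN.* Here $\kappa_k=\frac12\int_0^2B_k=\frac1{2d}+\frac12\int_1^2B_k$. Each $B_k$ has constant sign on $(1,2]$, where $\sum_k|B_k(t)|=(2t-1)^{d-1}$. So $\sum_k|\kappa_k|$ is within $\frac12$ of $(3^d-1)/(4d)$. ∎

**Table 1.** The ratio $K_2(E\mid E')$, with $E$ in the rows and $E'$ in the columns. Constants in $\Theta$ are absolute.

| | LOO | SHAP | BAN | RISE |
|---|---|---|---|---|
| **LOO** | $1$ | $2d-1$ | $3^{d-1}$ | $\Theta(3^d)$ |
| **SHAP** | $1$ | $1$ | within $\frac12$ of $\frac{3^d-1}{4d}$ | $\Theta(3^d/d)$ |
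| **BAN** | $1$ | $\mathbb E\lvert\sum_i\epsilon_i\rvert\sim\sqrt{2d/\pi}$ | $1$ | in $[1,4]$ |
| **RISE** | $\frac{d+1}2$ | in $\big[\frac{d+1}2,\frac{d+\sqrt d}2\big]$ | $\frac{d+1}2$ | $1$ |

### 4.3 RISE

RISE is not equal-share, but it is close to BAN in form. Let $u(x)=2^{-d}\sum_Tf(x_T)=\sum_S2^{-|S|}f_S(x)$. Since $(\mathrm{RISE}f)_i=\sum_S2^{-|S\setminus i|}f_S$, we have
$$\mathrm{RISE}f=u\mathbf 1+\mathrm{LOO}\,u,\qquad\mathrm{BAN}f=2\,\mathrm{LOO}\,u.\tag{7}$$

**Theorem 4.** (Ratios for RISE) *The ratios involving RISE are those in Table 1.*

The proof, in Appendix A.3, controls the common term $u\mathbf 1$. Of the six ordered comparisons among SHAP, RISE and LOO, only SHAP against LOO has a ratio that stays bounded as $d$ grows.

### 4.4 Connecting the Order and Astuteness on a Fixed Distribution

One may hope that $E\preceq E'$ orders the whole astuteness curves on a given distribution. It does not, even approximately (proof in Appendix A.4).

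**Theorem 5.** (No ranking below level 1) *Let $d\ge3$ and let $\mathcal D$ have a density. Let $E\ne E'$ be equal-share, with $E'$ nondegenerate. For every $p$ and all $r,\lambda,\varepsilon>0$, some predictor satisfies*
$$A_{r,0}(E'f,\mathcal D)\ge1-\varepsilon\qquad\text{and}\qquad A_{r,\lambda}(Ef,\mathcal D)\le\varepsilon.$$

The cause is that $\mathcal D$ gives no mass to masked inputs. A probabilistic comparison does hold if $E'$ is evaluated on them.

Let $p<\infty$, and let $E$ be a garbling of an equal-share $E'$. Write $q_E(x,x')=\|Ef(x)-Ef(x')\|_p/\|x-x'\|_p$, with value 0 when $x=x'$. Draw a pair as in Definition 2. If its points differ, draw $T$ with probability $w_T\|x_T-x'_T\|_p^p/\|x-x'\|_p^p$, and otherwise choose $T$ arbitrarily. Then (2) reads $q_E(x,x')^p\le\mathbb E_T\,q_{E'}(x_T,x'_T)^p$. By the inequalities of Markov and Jensen, for $\lambda>\lambda_0\ge0$,
$$A_{r,\lambda}(Ef,\mathcal D)\ge1-\frac{\mathbb E\big(q_{E'}(x_T,x'_T)^p-\lambda_0^p\big)_+}{\lambda^p-\lambda_0^p}.$$

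## 5 EXAMPLES

**The cost of an unequal split.** Let $d=p=2$, and consider the efficient, exact explainer that gives a share $\theta$ of the interaction to feature 1 and $1-\theta$ to feature 2. Take the probe $v_{\{1\}}=e_1$, $v_{\{2\}}=e_2$, $v_{\{1,2\}}=-\mathbf 1$. At $T=\{1,2\}$, the matrices of LOO and of this explainer are
$$\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\theta&-\theta\\\theta-1&\theta\end{pmatrix}.$$
By Lemma 2, the ratio against LOO is at least $\sqrt{1+(2\theta-1)^2}$. Only the Shapley split $\theta=\frac12$ avoids a loss.

**Reading an empirical ranking.** Khan et al. (2024) find RISE the least astute of their explainers and CXPlain, their remove individual representative, the most astute. The first effect appears already for $f=\sum_ix_i$, where RISE has constant $(d+1)/2$ while SHAP and LOO have constant 1.

By Lemma 1, the second effect cannot reflect a smaller Lipschitz constant of exact LOO than of exact SHAP. There is no contradiction with their measurements. CXPlain is a learned surrogate, SHAP was approximated, and by Theorem 5 a sample of unmasked inputs can show either order.

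## 6 CONCLUSION AND LIMITATIONS

Some comparisons of astuteness hold whatever the predictor. SHAP is always at least as astute as the remove individual explainer, and it can be better by a factor approaching $2d-1$. Together with efficiency and correctness on affine models, the first property determines SHAP. Linearity and symmetry follow as consequences.

Our results concern exactly computed explainers with a fixed baseline. Theorem 1 does not cover methods that use more than the masked predictions, such as gradient methods, and we do not treat conditional removal. The ratios in Table 1 are worst cases and may be far from those of trained models. Finally, the order measures stability alone, and a more stable explanation need not be more useful.

## A DETAILED PROOFS

### A.1 Lemma 2

Fix $m$, $v$, $\delta$ and $\varepsilon>0$. Put $\rho=\max(1,\|\delta\|_\infty)$ and $x^0=\rho e^{1/\varepsilon}\mathbf 1$. Define the nonincreasing cutoff
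$$\eta(t)=1\quad(0\le t\le\rho),\qquad\eta(t)=\big(1-\varepsilon\log(t/\rho)\big)_+\quad(t>\rho).$$
For nonempty $S$ let
$$g_S(x^0+y)=\eta(\|y_S\|_\infty)\,\big(m_S+\langle v_S,y\rangle\big),$$
and set $f=m_\emptyset+\sum_{S\neq\emptyset}g_S$.

Each $g_S$ is bounded and Lipschitz, and depends only on the coordinates in $S$. It vanishes when one of them is zero, since then $\|y_S\|_\infty\ge\rho e^{1/\varepsilon}$. Hence $f(x_T)=m_\emptyset+\sum_{\emptyset\ne S\subseteq T}g_S(x)$, which shows that $f_S=g_S$. In particular,
$$Ef(x^0)=F(m),\qquad Ef(x^0+\delta)=F(m+v\delta).$$

We now bound $\Lambda(E'f)$. Almost everywhere, $\nabla g_S=\eta(t)v_S+\varrho_S$, where $t=\|y_S\|_\infty$ and $\varrho_S$ comes from differentiating the cutoff. It vanishes for $t<\rho$. For $t>\rho\ge1$,
$$\|\varrho_S\|_1\le\frac\varepsilon t\big(|m_S|+t\|v_S\|_1\big)\le\varepsilon\big(|m_S|+\|v_S\|_1\big).$$
Let $T_\tau=\{i:\eta(|y_i|)>\tau\}$. Because $\eta$ is nonincreasing,
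$$\eta(\|y_S\|_\infty)=\min_{i\in S}\eta(|y_i|)=\int_0^11[S\subseteq T_\tau]\,d\tau.$$
So the Jacobian of the Lipschitz map $E'f$ equals, almost everywhere,
$$\int_0^1J_{T_\tau}\,d\tau+\sum_{S\neq\emptyset}a'_S\varrho_S^\top.$$
It follows that $\Lambda(E'f)\le\max_T\|J_T\|+C\varepsilon$, where $C=\sum_S\|a'_S\|_p(|m_S|+\|v_S\|_1)$ does not depend on $\varepsilon$. Therefore
$$\|F(m+v\delta)-F(m)\|_p\le K\big(\max_T\|J_T\|+C\varepsilon\big)\|\delta\|_p.$$
Let $\varepsilon\to0$. ∎

### A.2 Proposition 1

For $p=\infty$, coordinate $i$ of the sequential explainer is $(\mathrm{LOO}f)_i(x_{[i]})$. This explainer is therefore never less astute than LOO.

For $p=1$, let $w$ be the Shapley weights, $\varepsilon=\frac12\min_Tw_T$ and $U=\{1,2,3\}$. The explainer
$$Ef=\mathrm{SHAP}f+\varepsilon f_U\,(e_1-e_2)$$
is efficient and exact. To bound its $\ell_1$ Lipschitz constant, it suffices to consider $x,x'$ that differ in one coordinate $i$.

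Put $\ell=\Lambda(\mathrm{LOO}f)|x_i-x'_i|$ and $D_S=f_S(x)-f_S(x')$, which is zero unless $i\in S$. Fix $\sigma\in\{\pm1\}^d$. For $T\ni i$, define
$$\gamma_T=\ell-\big\langle\sigma,\mathrm{LOO}f(x_T)-\mathrm{LOO}f(x'_T)\big\rangle=\ell-\sum_{i\in S\subseteq T}\langle\sigma,\mathbf 1_S\rangle D_S.$$
Then $\gamma_T\ge0$. If $i\in U$, Möbius inversion gives
$$\langle\sigma,\mathbf 1_U\rangle D_U=-\sum_{i\in T\subseteq U}(-1)^{|U\setminus T|}\gamma_T.$$
Since $\langle\sigma,\mathbf 1_U\rangle$ is an odd integer, $|D_U|\le\sum_{T\ni i}\gamma_T$. This bound is trivial if $i\notin U$. Consequently,
$$\langle\sigma,Ef(x)-Ef(x')\rangle\le\ell-\sum_{T\ni i}w_T\gamma_T+2\varepsilon|D_U|\le\ell.$$
Maximizing over $\sigma$ proves $E\preceq\mathrm{LOO}$. ∎

### A.3 Theorem 4

Here $p=2$, and $u$ is as in (7).

*The RISE row.* For $f=\sum_ix_i$, RISE has Jacobian $(\mathbf 1\mathbf 1^\top+I)/2$, while the other three explainers have Jacobian $I$. So all three ratios are at least $(d+1)/2$.

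Efficiency of SHAP and Lemma 1 give $\Lambda(u)\le\sqrt d\,\Lambda(\mathrm{SHAP}u)\le\sqrt d\,\Lambda(\mathrm{LOO}\,u)$. By (7) and Lemma 1 again,
$$\Lambda(\mathrm{RISE}f)\le(d+1)\Lambda(\mathrm{LOO}\,u)=\tfrac{d+1}2\Lambda(\mathrm{BAN}f)\le\tfrac{d+1}2\Lambda(\mathrm{LOO}f).$$
Efficiency also gives
$$u(x)-f(0)=\tfrac12\Big\langle\mathbf 1,\sum_T2^{1-d}\,\mathrm{SHAP}f(x_T)\Big\rangle.$$
The sum is a garbling of SHAP, so $\Lambda(u\mathbf 1)\le\frac d2\Lambda(\mathrm{SHAP}f)$. By Corollary 1, $\Lambda(\mathrm{BAN}f)\le\sqrt d\,\Lambda(\mathrm{SHAP}f)$. Hence $K_2(\mathrm{RISE}\mid\mathrm{SHAP})\le(d+\sqrt d)/2$.

*The RISE column, upper bounds.* Let
$$g=\tfrac1d\langle\mathbf 1,\mathrm{RISE}f\rangle=\sum_S\big(1+|S|/d\big)u_S.$$
Draw $t\in[0,1]$ with density $d\,t^{d-1}$, and then put each feature in $T$ independently with probability $t$. Since $\mathbb P[S\subseteq T]=d/(d+|S|)$, we have $u(x)=\mathbb E\,g(x_T)$. Thus $\Lambda(u\mathbf 1)\le\sqrt d\,\Lambda(g)\le\Lambda(\mathrm{RISE}f)$.

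By (7), $\Lambda(\mathrm{BAN}f)\le4\Lambda(\mathrm{RISE}f)$. Therefore $K_2(E\mid\mathrm{RISE})\le4K_2(E\mid\mathrm{BAN})$, and Corollary 1 gives all three upper bounds.

*The RISE column, lower bounds.* RISE and BAN coincide when $f=f_{[d]}$, for instance on $f=\prod_i\min(1,|x_i|)$. So $K_2(\mathrm{BAN}\mid\mathrm{RISE})\ge1$.

Let $E$ be LOO or SHAP, with weights $w,\kappa$ relative to BAN. Regard $u$ as the predictor, which is legitimate because $f\mapsto u$ is a bijection. Then $Ef(x)=2\sum_Tw_T\,\mathrm{LOO}\,u(x_T)$, and RISE is linear in $u$ with vectors $\mathbf 1+\mathbf 1_S$.

Use the probe (5) with $\beta_k=(-1)^{d-k}1[k\ge d/2]$. Then $|\bar\beta_k|\le1/k$, and $\bar\beta_k=0$ for $k<d/2$. The matrices of RISE are $\bar\beta_{|T|}\mathbf 1\mathbf 1_T^\top+J_T$, with $J_T$ as in the proof of Theorem 3. Their norms are at most $\sqrt2+1<3$. Lemma 2 and (6) give
$$K_2(E\mid\mathrm{RISE})\ge\tfrac23\sum_k\kappa_k\beta_k.$$
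For $t\ge1$, the numbers $(-1)^{d-k}B_k(t)/(2t-1)^{d-1}$ form the law of $1+\mathrm{Bin}(d-1,t/(2t-1))$. The success probability exceeds $\frac12$, so
$$\sum_k\beta_kB_k(t)\ge\tfrac12(2t-1)^{d-1}.$$
For LOO we have $\kappa_k=B_k(2)$, so the ratio is at least $3^{d-2}$. For SHAP we have $\kappa_k=\frac1{2d}+\frac12\int_1^2B_k$ and $\sum_k\beta_k\ge0$, so the ratio is at least $(3^d-1)/(12d)$. ∎

### A.4 Theorem 5

Assume $E'=\mathrm{LOO}$, and let $w$ be the signed weights (4). For $1\le|U|\le d-2$, put
$$y_U=w_U\mathbf 1_U-\sum_{j\notin U}w_{U\cup j}\,e_j.$$
If all these vectors vanished, then $w_T=0$ for every $T\ne[d]$, which would give $E=E'$. So fix $U$ with $y_U\ne0$, and fix $i\in U$. For $\tau,M>0$, let $\chi(t)=(1-|t|/\tau)_+$ and
$$f(x)=Mx_i\prod_{j\in U}\big(1-\chi(x_j)\big)\prod_{j\notin U}\chi(x_j).$$
On $G=\{x:\min_j|x_j|\ge\tau\}$ we have $f(x_T)=Mx_i\,1[T=U]$. Since $|U|\le d-2$, it follows that $\mathrm{LOO}f=0$ on $G$. By (1), $Ef(x)=Mx_i\,y_U$ on $G$.

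The conditional law of $(x,x')$ in Definition 2 has a density. Choose $\tau$ so that both points lie in $G$ with probability at least $1-\varepsilon/2$. This gives the first inequality.

Since $x_i\ne x'_i$ almost surely, we can choose $M$ so that $M|x_i-x'_i|\,\|y_U\|_p>\lambda r$ with probability at least $1-\varepsilon/2$. A union bound gives the second inequality. ∎
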